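# When risk-aware motion planning has a hidden optimal substructure

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the risk-aware cost of Salzman, Hou and Srinivasa, which charges a robot at rate $f(\lambda)$, where $\lambda$ is the time since it was last safe. Under this cost, a subpath of an optimal path need not be optimal. We ask whether the dependence on history is essential: is there an *additive* cost that gives the same optimal values between safe points and keeps every optimal path optimal?

We answer this for all continuous, nondecreasing, unbounded penalties with $f(0)=1$, in polygonal environments whose obstacle boundaries are safe. Every planar instance has such an additive cost if and only if $f$ satisfies an explicit four-point condition. The same condition characterizes when the optimal costs among finitely many safe points are always distances in a weighted planar graph. It holds for $f(x)=e^x$ and fails for $f(x)=1+x^3$. In three or more dimensions, every penalty has an instance with no such additive cost. As an application, we obtain an approximation scheme for planar multi-goal planning under $e^x$, polynomial in the input size and the range of the integer coordinates.

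## 1 Introduction

In this paper, we ask whether risk-aware motion planning needs memory. In the model of Salzman, Hou and Srinivasa (2017), a robot pays unit cost per unit length in a safe zone. With their exponential penalty, it pays $F(\ell)=e^\ell-1$ for each uninterrupted stretch of length $\ell$ in a risk zone. The price of the next step depends on the past, so their planner keeps several labels per vertex.

However, this cost is only one way of spreading the bill along a path. Perhaps fixed prices could be assigned to all segments, once for all starts and goals, so that optimal paths become ordinary shortest paths with the same totals.

We illustrate with an example, borrowing the snails of that paper. Four safe points are joined to a risky junction by roads of lengths $1,1,\frac12,\frac12$. Two snails travel between the four points, using each road once. If each takes one long and one short road, they pay $2F(3/2)\approx6.96$ in total. If one takes both long roads, they pay $F(2)+F(1)\approx8.11$. All these routes are optimal, yet fixed road prices would make the totals equal. On roadmaps, memory is essential.

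Now let the snails leave the roads. Their optimal trails can still cross inside the risk zone, as the diagonals of a small square with safe corners do. Nevertheless, in the plane, fixed prices exist for the exponential penalty whenever obstacle boundaries are safe. The proof rests on two ideas:

1. The real line with distance $F^{-1}(|s-t|)$ embeds in Hilbert space. Comparing two crossing trails with chords of this curve shows that the snails can swap destinations without increasing their total optimal cost, even if their homotopy classes are prescribed.
2. In the universal cover of a domain punctured at finitely many safe points, all safe points lie on the boundary. The swap inequality then writes the optimal costs as a nonnegative sum of cuts, and these cuts supply the prices.

We state the results in Sec. 3 and collect basic facts in Sec. 4. We construct the additive cost and apply it to multi-goal planning in Sec. 5. In Sec. 6 we show that our condition on the penalty is necessary and that the phenomenon is confined to the plane.

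## 2 Related work

### 2.1 Risk-aware planning

Salzman, Hou and Srinivasa (2017) introduce the cost and give exact algorithms on roadmaps. Salzman and Srinivasa (2016) ask about the complexity of a single query in the plane and suggest approximating it by sampling. Neither asks whether the cost has an additive equivalent.

### 2.2 Convex edge costs on point sets

Shortest paths with edge costs $|pq|^\alpha$ appear in first-passage percolation (Howard and Newman 2001) and in tour planning (de Berg et al. 2010). For $\alpha\ge2$, both papers use the fact that optimal edges in the plane can be taken not to cross. De Berg et al. then apply a planar-graph approximation scheme, as we do. In our setting, crossings cannot be avoided.

The closest result is due to Chu, Miller and Sheehy (2020). They show that, for $\alpha=2$ and in every dimension, the path metric equals a length metric whose density is proportional to the distance to the point set. We borrow their idea of mapping the cost-to-come onto a curve in Euclidean space. Such *screw curves* go back to von Neumann and Schoenberg (1941).

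### 2.3 Realizing distances in the plane

A metric is realized by terminals on one face of a planar graph exactly when it satisfies the Kalmanson, or Monge, inequalities (Hurkens et al. 1988; Chang and Ophelders 2020). Such metrics are sums of circular cuts (Christopher, Farach and Trick 1996; Chepoi and Fichet 1998). Chen and Tan (2024) treat the directed case, using an edge-weight linear program like the one in Sec. 5.5.

Our terminals do not lie on one face. Passing to cuts in the universal cover is a discrete version of the use of geodesic currents by Otal (1990). Martínez-Granado and Thurston (2026) obtain such currents from smoothing inequalities for closed curves. We prove the version we need directly.

## 3 Problem formulation

A *planar instance* consists of a compact polygon $\mathcal X_{\rm free}$, possibly with holes, and a safe zone $\mathcal X_{\rm safe}\subseteq\mathcal X_{\rm free}$. The safe zone is a union of $N$ closed *cells* (points, segments or triangles) and contains the boundary of $\mathcal X_{\rm free}$. Thus the risk zone $\mathcal X_{\rm risk}=\mathcal X_{\rm free}\setminus\mathcal X_{\rm safe}$ is open in $\mathbb R^2$. Instances in higher dimensions are defined in the same way with polyhedra.

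A *penalty* is a continuous, nondecreasing, unbounded function $f$ on $[0,\infty)$ with $f(0)=1$. Set
$$F(\ell)=\int_0^\ell f(x)\,dx,\qquad G=F^{-1}.$$
Then $F$ is convex and superadditive, and $G$ is concave and subadditive.

Paths are polygonal, lie in $\mathcal X_{\rm free}$, and are traversed at unit speed. An *excursion* is a maximal part of a path in $\mathcal X_{\rm risk}$. A path $\gamma$ with safe endpoints and excursions of lengths $\ell_1,\ell_2,\dots$ has
$$\operatorname{cost}(\gamma)=(\text{length of }\gamma\text{ in }\mathcal X_{\rm safe})+\sum_iF(\ell_i).$$
For safe $x,y$, let $\operatorname{opt}(x,y)$ be the infimum of the costs of paths joining them. A path attaining it is *optimal*.

A *memoryless cost* assigns a number $w(pq)=w(qp)\in[0,\infty)$ to every segment in $\mathcal X_{\rm free}$, with $w(pr)=w(pq)+w(qr)$ whenever $q$ lies on $pr$. It extends to paths by summation. It is an *equivalent* of the instance if every path $\gamma$ between safe points $x,y$ satisfies
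$$w(\gamma)\ge\operatorname{opt}(x,y),\qquad\text{with equality if }\gamma\text{ is optimal.}$$
Every subpath of an optimal path is then $w$-shortest, even if it starts and ends in the risk zone. We allow $w$ to have further shortest paths, and we do not require continuity.

We study two problems.

**P1** *Memoryless representation.* For which penalties and dimensions does every instance have a memoryless equivalent?

**P2** *Multi-goal planning.* Given a finite set of safe goals, find a cheapest closed path visiting all of them.

Say that $f$ satisfies the **four-point condition** if for all reals $t_1,\dots,t_4$ there are $z_1,\dots,z_4\in\mathbb R^3$ with
$$|z_i-z_j|=G(|t_i-t_j|)\quad\text{for all }i,j.$$
A finite metric is *planar* if it is the shortest-path metric on a subset of the vertices of a planar graph with nonnegative edge weights.

**Theorem 1.** *For a penalty $f$, the following are equivalent.*

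*(a) Every planar instance has a memoryless equivalent.*

*(b) In every planar instance, the restriction of $\operatorname{opt}$ to any finite set of safe points is a planar metric.*

*(c) $f$ satisfies the four-point condition.*

*These hold for $e^x$ and for $(1+x)^k$ with $k>0$. They fail for $1+x^3$.*

**Theorem 2.** *For every penalty and every dimension at least three, some instance has no memoryless equivalent.*

**Theorem 3.** *Let $f(x)=e^x$. Consider a planar instance and goals of total size $n$, with integer coordinates in $[0,\Delta]$. For $0<\varepsilon<1$, problem P2 can be approximated within a factor $1+\varepsilon$ in time $2^{\operatorname{poly}(1/\varepsilon)}\operatorname{poly}(n,\Delta)$.*

The running time depends on $\Delta$ rather than $\log\Delta$. Note that the optimal cost itself can have $\Omega(\Delta)$ digits.

## 4 Preliminaries

### 4.1 Properties of the cost function

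Costs add when paths are joined at a safe point, so $\operatorname{opt}$ satisfies the triangle inequality.

**Lemma 1.** *In a planar instance:*

*(i) A path of length $\ell$ with safe endpoints costs between $\ell$ and $F(\ell)$.*

*(ii) An optimal path turns only at safe points.*

*(iii) Optimal paths exist, and $\operatorname{opt}(x,y)$ is the minimum of*
$$\sum_{i=1}^k|p_iq_i|+\sum_{i=1}^{k-1}F\big(g(q_i,p_{i+1})\big).\tag{1}$$
*Here $k\le N$, $p_1=x$, $q_k=y$, each pair $p_i,q_i$ lies in a common cell, and $g$ is Euclidean shortest-path distance in $\mathcal X_{\rm free}$.*

**Proof.** Part (i) follows from $F(\ell)\ge\ell$ and superadditivity. For (ii), a turn in the open risk zone can be cut, which shortens its excursion.

For (iii), take any path from $p_1=x$ to $y$. Choose a cell containing $p_1$, and let $q_1$ be the last point of the path in that cell. Unless the path ends there, it enters a new cell at a point $p_2$, either immediately or after one excursion. Repeat. No cell is used twice, and the path costs at least (1). Conversely, by (i), each expression (1) bounds the cost of some path from above. The minimum of (1) is attained by compactness. ∎

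### 4.2 The four-point condition

The next lemma is a case of a known fact about products of Bernstein functions (Porcu and Schilling 2011). We include a proof.

**Lemma 2.** *If $G(t)=\int_0^\infty(1-e^{-st})\,\nu(ds)$ for a nonnegative measure $\nu$, then the four-point condition holds.*

**Proof.** Let $k_s(\omega)=s/(\pi(s^2+\omega^2))$, so that $1-e^{-s|t|}=\int_{\mathbb R}(1-\cos\omega t)k_s(\omega)\,d\omega$. We have $k_{r+s}\le k_r+k_s$ and
$$(1-e^{-r|t|})(1-e^{-s|t|})=(1-e^{-r|t|})+(1-e^{-s|t|})-(1-e^{-(r+s)|t|}).$$
Integrating over $r$ and $s$ gives $G(|t|)^2=\int(1-\cos\omega t)k(\omega)\,d\omega$ with $k\ge0$. Hence the map $t\mapsto(e^{i\omega t}-1)/\sqrt2\in L^2(k\,d\omega)$ realizes all the distances $G(|t-t'|)$. Any four points of a Hilbert space lie in a real affine subspace of dimension three. ∎

For $f=e^x$ we have $G(t)=\log(1+t)$, and $\nu(ds)=e^{-s}ds/s$ works. For $f=(1+x)^k$, put $\beta=1/(k+1)$. Then $G(t)=(1+t/\beta)^\beta-1$, and a multiple of $e^{-\beta s}s^{-1-\beta}ds$ works.

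For $f=1+x^3$ we have $G(t)^2=t^2-t^5/2+O(t^8)$. Points realizing $0,h,2h,3h$ would satisfy
$$|z_1-3z_2+3z_3-z_4|^2=15G(h)^2-6G(2h)^2+G(3h)^2=-33h^5+O(h^8),$$
which is impossible for small $h>0$. This verifies the examples in Theorem 1.

## 5 Constructing a memoryless cost

In this section we assume the four-point condition. We first price a finite roadmap (Secs. 5.1–5.3), then pass to the whole free space (Sec. 5.4), and finally address P2 (Sec. 5.5).

### 5.1 The hop roadmap and its cover

Write $\Omega=\mathcal X_{\rm free}$, and let $P\subset\Omega$ be a finite set containing its corners. A *hop* is a segment in $\Omega$ that meets $P$ exactly in its two endpoints. Its *price* is $F$ of its length. Two distinct hops with a common interior point cross transversally. The *hop roadmap* is the plane graph obtained by drawing all hops and making each crossing a vertex.

**Proposition 1.** *The hop roadmap has nonnegative edge weights with two properties. Each hop weighs at most its price. Each walk between two points of $P$ weighs at least the least total price of a sequence of hops joining them.*

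Note that a walk may switch hops at crossings.

To prove this, triangulate $\Omega$ with vertex set $P$. Take the universal covering tree of the dual graph, with one copy of the corresponding triangle for each node, and glue adjacent copies along their common side. Call the result $\widetilde\Omega$. With its vertices removed, it is the universal cover of $\Omega\setminus P$.

A *patch* is the union of the triangles of a finite subtree. It is a closed disk with all its vertices on its boundary. Adding a triangle inserts one new vertex into the boundary cycle and preserves the cyclic order of the others.

Hops lift to $\widetilde\Omega$, and any finite set of lifted hops lies in a patch. For vertices $x,y$ of $\widetilde\Omega$, let $D(x,y)$ be the least total price of a sequence of lifted hops joining them. The minimum exists because prices take finitely many positive values. For points of $\widetilde\Omega$, we write $|xy|$ for the distance between their projections.

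### 5.2 Swapping destinations

Let $u$ be a real function on the vertices of $\widetilde\Omega$ with $|u(x)-u(y)|\le D(x,y)$, and put
$$\delta(x,y)=G(|u(x)-u(y)|).$$
Then $\delta(x,y)\le|xy|$ for every lifted hop $xy$. Any four vertices can be placed in $\mathbb R^3$ with distances $\delta$.

Fix a lifted hop $ab$ with $\delta(a,b)=|ab|$. For a vertex $v$ and a point $o=(1-s)a+sb$ of this hop, define $r(v,o)\ge0$ by
$$r(v,o)^2=(1-s)\,\delta(v,a)^2+s\,\delta(v,b)^2-s(1-s)|ab|^2.$$
In any Euclidean placement $a',b',v'$ with distances $\delta$, this is the distance from $v'$ to $(1-s)a'+sb'$. Placing four vertices $a,b,v,p$ gives
$$r(v,o)\le\delta(v,p)+r(p,o).\tag{2}$$
The same formula with planar distances gives $|vo|^2$. Therefore $r(v,o)^2-|vo|^2$ is an affine function of $o$.

Say that $v$ *sees* an interior point $o$ of $ab$ if $v$ projects off the line of $ab$, and a lifted segment with no vertex in its interior joins $v$ to $o$.

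**Lemma 3.** *If $v$ sees $o$, then $r(v,o)\le|vo|$.*

**Proof.** We use induction on the distance from the projection of $v$ to the line of $ab$. This distance takes finitely many values.

In the plane, slide a point from $o$ towards $a$. Stop at the first position $o^-$ for which the segment $vo^-$ contains a point of $P$ other than $v$. This happens at $a$ at the latest. The triangle $voo^-$ meets $P$ only on its side $vo^-$.

No boundary edge of $\Omega$ enters the interior of this triangle, since it would have to cross $vo$ or $ab$. The interior is not outside $\Omega$, since $o$ is not a corner. So the triangle lies in $\Omega$. After its points of $P$ are removed it is simply connected, and hence it lifts to $\widetilde\Omega$.

Let $p\ne v$ be the last vertex on the lifted side from $v$ to $o^-$. The part from $v$ to $p$ consists of collinear hops, so $\delta(v,p)\le|vp|$. If $o^-=a$, then $p=a$ and $r(p,o^-)=0$. Otherwise $p$ sees $o^-$ and is closer to the line, so $r(p,o^-)\le|po^-|$ by induction. In both cases, (2) gives $r(v,o^-)\le|vo^-|$.

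Sliding towards $b$ gives a point $o^+$ with $r(v,o^+)\le|vo^+|$. The affine function above is nonpositive at $o^-$ and $o^+$, and therefore at $o$. ∎

**Lemma 4.** *Suppose lifted hops $ab$ and $cd$ cross, with $D(a,b)=F(|ab|)$ and $D(c,d)=F(|cd|)$. Then*
$$D(a,d)+D(c,b)\le D(a,b)+D(c,d).$$

**Proof.** Otherwise the open interval $I=\big(D(a,b)-D(c,b),\ D(a,d)-D(c,d)\big)$ is nonempty. For $\tau\in I$, set
$$u(v)=\min\{D(a,v),\ \tau+D(c,v)\}.$$
This function is $1$-Lipschitz for $D$, with $u(b)=D(a,b)$ and $u(d)=\tau+D(c,d)$. Since $u(a)\le0$ and $u(c)\le\tau$, the Lipschitz bound forces $u(a)=0$ and $u(c)=\tau$. Thus $\delta(a,b)=|ab|$ and $\delta(c,d)=|cd|$.

Let $o$ be the crossing. Place the four vertices at $a',b',c',d'\in\mathbb R^3$, and let $o'$ be the point of $a'b'$ corresponding to $o$. Both $c$ and $d$ see $o$. By Lemma 3,
$$|c'o'|+|o'd'|\le|co|+|od|=|c'd'|.$$
So $o'$ lies on $c'd'$, and the four arms at $o'$ have the same lengths as those at $o$. Only the angle $\varphi=\angle a'o'c'$ can depend on $\tau$. By the law of cosines,
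$$\delta(a,c)=G(|\tau|)$$
is strictly increasing in $\varphi$, while
$$\delta(b,c)=G(|\tau-D(a,b)|)\quad\text{and}\quad\delta(a,d)=G(|\tau+D(c,d)|)$$
are strictly decreasing in $\varphi$.

Increase $\tau$ within a subinterval of $I$ on which none of the numbers
$$\tau-D(a,b)<\tau<\tau+D(c,d)$$
vanishes. The absolute values of the outer two move in the same direction, so these two have the same sign. The middle number then has that sign too. Hence all three distances move in the same direction, a contradiction. ∎

**Lemma 5.** *If $x_1,x_2,x_3,x_4$ are vertices of a patch in cyclic order, then*
$$D(x_1,x_4)+D(x_2,x_3)\le D(x_1,x_3)+D(x_2,x_4).$$

**Proof.** Enlarge the patch to contain cheapest hop sequences from $x_1$ to $x_3$ and from $x_2$ to $x_4$. Their endpoints alternate on the boundary of a disk, so they meet. If they share a vertex, swap their tails there. Otherwise a hop $ab$ of the first crosses a hop $cd$ of the second, each written in its direction of travel. Replace these hops by cheapest sequences from $a$ to $d$ and from $c$ to $b$, and apply Lemma 4. ∎

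### 5.3 Weights from cuts

Fix a patch $R$ with boundary vertices $x_1,\dots,x_k$, indexed cyclically. An *arc* is a nonempty proper set $L=\{x_{i+1},\dots,x_j\}$ of consecutive vertices. Give it the usual circular-cut weight
$$\mu(L)=\tfrac14\big[D(x_i,x_j)+D(x_{i+1},x_{j+1})-D(x_{i+1},x_j)-D(x_i,x_{j+1})\big].\tag{3}$$
This is nonnegative by Lemma 5, or by the triangle inequality if $L$ or its complement is a single vertex. The arcs containing $x_p$ but not $x_q$ have $i=q,\dots,p-1$ and $j=p,\dots,q-1$. Both sums telescope, giving
$$\sum_{L:\ x_p\in L,\ x_q\notin L}\mu(L)=\tfrac12D(x_p,x_q).\tag{4}$$

We now extend each cut to the crossings. Call $C\subseteq R$ *convex* if it meets each lifted hop contained in $R$ in a connected or empty set. Let $\widehat L$ be the smallest convex set containing $L$, and let $\chi_L$ be its indicator. No vertex is interior to a hop, so the only vertices in $\widehat L$ are those of $L$.

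**Lemma 6.** *The function $\chi_L$ is monotone along every lifted hop $xy\subseteq R$.*

**Proof.** If $x$ or $y$ is in $L$, this follows from convexity. Otherwise $L$ lies in one component of $R\setminus xy$. The hop $xy$ is either a boundary side of $R$ or cuts $R$ in two. Any other hop whose interior meets $xy$ crosses it exactly once, so each component is convex. Hence $\widehat L$ misses $xy$. ∎

Define a pseudometric on $R$ by
$$\rho_R(z,z')=\sum_L\mu(L)\,|\chi_L(z)-\chi_L(z')|.$$
By (4), it equals $D$ on vertices. By Lemma 6, it is additive along each lifted hop in $R$. To project it to $\Omega$, we must remove its dependence on $R$.

**Lemma 7.** *For $z,z'$ on a common lifted hop, $\rho_R(z,z')$ converges along the directed set of all patches.*

**Proof.** For $z$ on a hop $ab\subseteq R$, let
$$m_R(a,b,z)=\sum_{L:\ a\in L,\ b\notin L}\mu(L)\chi_L(z)\le\tfrac12D(a,b).$$
Add one triangle to $R$. Each old arc $L$ is the restriction of one or two new arcs. By (3), their weights sum to $\mu(L)$, and their convex hulls contain $\widehat L$. So $m_R(a,b,z)$ is nondecreasing in $R$, and it converges.

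If $a,z,z',b$ occur in this order, Lemma 6 gives
$$\rho_R(z,z')=m_R(a,b,z)-m_R(a,b,z')+m_R(b,a,z')-m_R(b,a,z).$$
Each term converges. ∎

**Proof of Proposition 1.** Give each roadmap edge the weight $\lim_R\rho_R(z,z')$, where $zz'$ is a lift of it. Deck transformations preserve $D$ and permute the patches and the lifted hops. The weight is therefore independent of the lift.

By additivity, a hop with lift $ab$ weighs $D(a,b)\le F(|ab|)$.

Split a walk at its visits to $P$, and lift each piece. If a lifted piece joins $x$ to $y$, the triangle inequality for $\rho_R$ shows that it weighs at least $D(x,y)$. Projecting a cheapest lifted hop sequence for each piece gives a hop sequence whose total price is at most the weight of the walk. ∎

### 5.4 From roadmaps to the free space

**Proof of Theorem 1, (c)⇒(a).** Consider all functions $w$ from the segments in $\Omega$ to $[0,\infty]$. They form a compact space in the product topology. Impose the following closed constraints:

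- (A) $w(pr)=w(pq)+w(qr)$ whenever $q$ lies on $pr$.
- (B) $w(pq)\le F(|pq|)$ for each segment with safe endpoints.
- (C) $w(\gamma)\ge\operatorname{opt}(x,y)$ for each path between safe points $x,y$.

Take finitely many constraints. Let $P$ consist of the corners of $\Omega$ and the endpoints of the segments and paths in the chosen constraints (B) and (C). All these points are safe. Apply Proposition 1, spread each edge weight uniformly along its edge, and give weight $\infty$ to every nondegenerate segment not contained in the roadmap.

Then (A) holds. The chosen constraints (B) hold because each such segment is a union of hops and $F$ is superadditive. The chosen constraints (C) hold because, by Lemma 1(i), a hop sequence costs at most its total price.

By compactness, some $w$ satisfies all the constraints. It is finite, because every segment extends to one with both ends on the safe boundary of $\Omega$. Cutting a safe segment of length $\ell$ into $k$ equal parts bounds its weight by $kF(\ell/k)$, which tends to $\ell$. Applying (B) to straight excursions, we obtain
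$$w(\gamma)\le\operatorname{cost}(\gamma)\quad\text{if }\gamma\text{ starts, ends and turns only at safe points.}\tag{5}$$
By Lemma 1(ii), this covers all optimal paths. Together with (C), it shows that $w$ is an equivalent. ∎

**Proof of Theorem 1, (a)⇒(b).** Draw one optimal path for each pair of the given safe points. Subdivide their union into a plane graph, and weight each edge by $w$. The distances between the given points are exactly $\operatorname{opt}$. ∎

### 5.5 Multi-goal planning

The existence proof is not an algorithm, but it guarantees that a small linear program is feasible. We also use the following theorem of Klein (2006). Given an $m$-vertex planar graph with nonnegative weights and a set of terminals, a closed walk through the terminals of at most $1+\varepsilon$ times the minimum weight can be found in time $2^{\operatorname{poly}(1/\varepsilon)}m^{O(1)}$.

**Proof of Theorem 3.** We proceed in three steps.

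*Step (i): pairwise paths.* Sample each cell at rational points, including the goals, so that every point of the cell is within $h$ of one of its samples. Join samples $p,q$ in a common cell by a segment of weight $|pq|$. Also join every two samples by a Euclidean shortest path, of weight $F(g(p,q))$.

Round the points in (1) to samples. Since $F(\ell+2h)=e^{2h}F(\ell)+F(2h)$, the resulting weight is at most $e^{2h}\operatorname{opt}(x,y)+O(Nh)$. Distinct goals have $\operatorname{opt}(x,y)\ge1$. Take $h=\Theta(\varepsilon/N)$ and round weights upwards with sufficient precision. In time $\operatorname{poly}(n,\Delta,1/\varepsilon)$, Dijkstra's algorithm gives, for all pairs of goals, a path $\gamma_{xy}$ and a rational $C_{xy}$ with
$$\operatorname{cost}(\gamma_{xy})\le C_{xy}\le(1+\varepsilon)\operatorname{opt}(x,y).$$
These paths turn only at safe points.

*Step (ii): edge weights.* Overlay the paths to form a plane graph of polynomial size. Find nonnegative edge weights $w$ such that, for all goals $x,y$,
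$$w(\gamma_{xy})\le C_{xy},\qquad\operatorname{dist}_w(x,y)\ge C_{xy}/(1+\varepsilon).$$
This is a linear program of polynomial size. The second constraint is expressed by vertex potentials $\phi_x$ with $\phi_x(x)=0$, $|\phi_x(p)-\phi_x(q)|\le w(pq)$ on edges, and $\phi_x(y)\ge C_{xy}/(1+\varepsilon)$. The cost from Sec. 5.4 is feasible, by (5) and (C).

*Step (iii): the tour.* Run Klein's algorithm, order the goals by first visit, and join consecutive goals by the paths $\gamma_{xy}$. Let $W$ be the optimal tour weight in the plane graph and $\mathrm{OPT}$ the optimum of P2. Since $\operatorname{dist}_w\le(1+\varepsilon)\operatorname{opt}$ on the goals, the output costs at most
$$\sum C_{xy}\le(1+\varepsilon)\sum\operatorname{dist}_w(x,y)\le(1+\varepsilon)^2W\le(1+\varepsilon)^3\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ completes the proof. ∎

## 6 When memory is essential

### 6.1 Other penalties

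We first turn a violation of the four-point condition into a planar configuration.

**Lemma 8.** *If the four-point condition fails, there are numbers $p,m,q>\eta>0$ and a strictly convex quadrilateral with diagonals $ab$ and $cd$ such that*
$$F(|ac|)=p,\qquad F(|cb|)=m,\qquad F(|bd|)=q,$$
$$F(|ab|)=p+m-\eta,\qquad F(|cd|)=m+q-\eta,\qquad F(|ad|)>p+m+q.$$

**Proof.** Any three reals can be realized, so a violating quadruple has positive consecutive gaps $p,m,q$. Put $M=G(p+m+q)$. Build the possibly degenerate triangles $acb$ and $cbd$ with the stated side lengths for $\eta=0$.

Rotating one triangle about $cb$ makes $|ad|$ range over an interval $[M_-,M_+]$. The extremes occur in the plane, with $a$ and $d$ on the same side and on opposite sides of $cb$, respectively. The violation means that $M$ lies outside this interval.

We claim that $M\le M_+$. Place $a$ and $d$ on opposite sides. If the segments $ad$ and $cb$ meet, the triangle inequality and concavity of $G$ give
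$$M_++|cb|\ge|ab|+|cd|\ge M+|cb|.$$
Otherwise, by symmetry, we may assume $\angle acb+\angle bcd>\pi$. Put $\alpha=\pi-\angle acb$ and $\theta=\angle bcd$. As $|bd|<|cd|$, we have $0\le\alpha<\theta<\pi/2$. Projection gives
$$|cd|-|bd|\le|cb|\cos\theta,\qquad|ab|-|ac|\ge|cb|\cos\alpha.$$
Concavity gives
$$\frac{M-|cd|}{p}\le\frac{|cd|-|bd|}{m},\qquad\frac{|ac|}{p}\ge\frac{|ab|-|ac|}{m}.$$
Combining these,
$$M-|cd|\le|ac|\frac{\cos\theta}{\cos\alpha}\le|ac|\cos(\theta-\alpha)\le M_+-|cd|.$$
The last step projects $ad$ onto the direction of $cd$. This proves the claim, so $M<M_-$.

Now place $a$ and $d$ on the same side, and take $\eta>0$ small. By continuity, $|ad|>M$. Both triangles are now nondegenerate, with strictly longest sides $ab$ and $cd$. Thus $\angle bca>\angle cba$ and $\angle cbd>\angle bcd$. It follows that at least one of
$$\angle bca>\angle bcd,\qquad\angle cbd>\angle cba$$
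holds. If exactly one held, one triangle would contain the other, giving $|ad|\le\max\{|ab|,|cd|\}<M$. So both hold, and $ab$ crosses $cd$. ∎

**Proof of Theorem 1, (b)⇒(c).** Suppose (c) fails, and take the quadrilateral of Lemma 8. Let $D_0$ be the shortest-path metric on its corners with edge weights $F(|xy|)$. For each of the five pairs
$$ac,\quad cb,\quad bd,\quad ab,\quad cd,$$
the direct edge is strictly cheaper than any route through another corner. Also $D_0(a,d)=p+m+q-\eta$. Hence
$$D_0(a,c)+D_0(b,d)<D_0(a,b)+D_0(c,d)<D_0(a,d)+D_0(c,b).\tag{6}$$

Let $\mathcal X_{\rm free}$ be a square containing the quadrilateral, with boundary at distance more than $p+m+q$ from it. From each corner $v$, draw a *spoke* along the outward bisector to a point $v'$ on the boundary. The safe zone consists of the spokes and the boundary.

Nearest-point projection onto the quadrilateral maps each spoke to its corner and does not increase distances. So an excursion between two spokes is at least as long as the distance between their corners. A path from a corner that touches the boundary costs more than $p+m+q$. Therefore
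$$\operatorname{opt}(x,z)\ge D_0(x,v)\quad\text{for corners }x,v\text{ and }z\in vv'.\tag{7}$$
In particular, $\operatorname{opt}=D_0$ on the corners.

Let $H$ be the graph whose edges are the five pairs above, the four spokes, and the four boundary arcs $a'c',c'b',b'd',d'a'$. Contracting $aa'$, $dd'$ and $c'b'$ gives $K_5$, so $H$ is not planar.

Sample the spokes and arcs, including their ends, at spacing at most $h$. Suppose a plane graph realizes $\operatorname{opt}$ on the samples. Draw each of the five pairs along a shortest path of this graph. Draw each spoke and arc by joining consecutive samples with shortest paths. For small $h$, edges of $H$ with no common endpoint are drawn disjointly:

- *Two of the five pairs.* If their paths met, swapping tails would contradict (6).
- *Two spokes or arcs.* If they met, two of their samples would be within distance $2h$. But they are disjoint compact sets.
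- *A pair $xy$ and a spoke or arc.* If they met, some sample $z$ on the latter would satisfy $\operatorname{opt}(x,z)+\operatorname{opt}(z,y)\le\operatorname{opt}(x,y)+2h$. For a spoke, this contradicts (7) and the strict optimality of $xy$. For an arc, it contradicts the distance to the boundary.

By the Hanani–Tutte theorem (Tutte 1970), a graph that can be drawn with all independent edges disjoint is planar. This contradiction shows that (b) fails. ∎

### 6.2 Higher dimensions

In space, a two-parameter family of optimal paths can pass through one point. A memoryless cost then forces an integrability condition, analogous to the condition in optics for rays to admit a wavefront. Two tilted plates violate it.

**Proof of Theorem 2.** We work in $\mathbb R^3$. In higher dimensions, place the same plates in a three-dimensional subspace. Choose $r>0$ so that $2r$ is the largest $x$ with $f(x)\le2$. Then $f(x)>f(2r)$ for all $x>2r$.

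Let $A$ and $B$ be small squares, centered on the $x_3$-axis, in the planes
$$x_3=-r+\kappa x_1\qquad\text{and}\qquad x_3=r+\kappa x_2.$$
The free space is a cube. The safe zone consists of $A$, $B$ and the boundary of the cube, which is too far away to be useful.

For $x\in A$ and $y\in B$, let $e$ be the unit vector from $x$ to $y$. Choose $\kappa>0$ and the squares small enough that $f(|xy|)\,|e\cdot\xi|\le1$ for all such $x,y$ and every unit vector $\xi$ parallel to either square.

Every segment $xy$ is then optimal. Indeed, on another path let $x'$ be the last point in $A$, and $y'$ the first point in $B$ after it. The path costs at least $|xx'|+F(|x'y'|)+|y'y|$. Convexity gives
$$F(|x'y'|)\ge F(|xy|)+f(|xy|)\,e\cdot\big((y'-y)-(x'-x)\big)\ge F(|xy|)-|xx'|-|yy'|.$$

For a unit vector $v$ near $(0,0,1)$, the line through the origin $o$ in direction $v$ meets the squares at $a(v)=-s(v)v$ and $b(v)=t(v)v$, where
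$$s(v)=\frac{r}{v_3-\kappa v_1},\qquad t(v)=\frac{r}{v_3-\kappa v_2}.$$
At $(0,0,1)$, the derivative of $(s,t)$ with respect to $(v_1,v_2)$ is $\kappa r$ times the identity. So $(s,t)$ are local coordinates near $(r,r)$.

Suppose $w$ is an equivalent, and put $\psi(v)=w(a(v)\,o)$. Compare the path $a(v'),o,b(v)$ with the optimal path $a(v),o,b(v)$. This gives
$$\begin{aligned}\psi(v')-\psi(v)&\ge F(|a(v')b(v)|)-F(s(v)+t(v))\\&\ge f\big(s(v)+t(v)\big)\,\big(s(v')\,v\cdot v'-s(v)\big).\end{aligned}$$
Sum this around increasingly fine subdivisions of a closed piecewise smooth curve. The left sides sum to zero. Since $1-v\cdot v'=|v-v'|^2/2$, the right sides converge to $\oint f(s+t)\,ds$. Using both orientations, we conclude that this integral vanishes.

However, around a small square $[r,r+h]^2$ the integral equals, up to sign,
$$\int_0^h\big(f(2r+h+\sigma)-f(2r+\sigma)\big)\,d\sigma.$$
The integrand is continuous, nonnegative, and positive at $\sigma=0$. This is a contradiction. ∎

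## 7 Conclusions and future work

In the plane with safe obstacle boundaries, the exponential cost can be redistributed so that optimal substructure returns. The four-point condition identifies exactly the penalties for which this is always possible. The assumption on boundaries cannot simply be dropped. Thickening the junction of Sec. 1 into narrow corridors with risky walls, with the two long arms adjacent, reproduces its obstruction.

Several questions remain. Our memoryless cost comes from a compactness argument, and we do not know whether it can be chosen continuous, for example as a Finsler length. We also do not know whether it can be chosen so that its only shortest paths between safe points are the optimal ones.

On the algorithmic side, Sec. 5.5 computes weights only after finding paths between all pairs of goals. A direct construction of a sparse, nearly exact planar roadmap would let planar distance oracles answer risk-aware cost queries without that step.
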